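# Local polynomial estimation of time-varying parameters at dates where identification fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying parameter can pass through values at which the model is not identified. An ARMA(1,1) process does so whenever its first autocorrelation changes sign. We show that local polynomial extremum estimators remain valid at such dates if their order $m$ is high enough. When identification vanishes to integer order $\kappa$, they are uniformly consistent for $m\ge\kappa$. For $m\ge2\kappa$ they are asymptotically normal at every date, with the usual standard errors. Both order conditions are sharp. A two-step version attains the minimax rate $n^{-(m+1)/(2m+2\kappa+3)}$ without knowledge of the critical dates. In ARMA, smooth threshold and nonlinear Poisson autoregressions, local linear fitting already gives valid inference, whereas the rolling-window ARMA estimator is inconsistent.

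## 1 Introduction

Kernel-weighted extremum estimators are a standard way of tracking time-varying parameters. General theories exist for local constant, or rolling-window, estimators (Dahlhaus et al., 2019; Bardet et al., 2022) and for local linear ones (Karmakar et al., 2022). Kristensen and Lee (2019), henceforth KL, treat polynomials of any order and non-concave objective functions. These theories require the model to be identified when its parameter is frozen at the date of interest, and their limit laws require a non-singular Hessian.

Many models lose identification on a hypersurface of the parameter space. ARMA roots are unidentified when they cancel, and a threshold is unidentified when the two regimes coincide. A constant parameter lies on such a surface only by coincidence. A moving parameter that starts on one side and ends on the other must cross it, and so must every nearby path. Fagerberg et al. (2026) document the numerical problems that near-cancellation at some dates causes in time-varying ARMA models.

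We ask what local polynomial estimators do at such dates. The answer is that the order $m$ of the polynomial, normally chosen to reduce bias, determines whether the estimator works at all. Suppose that the path has $m+1$ bounded derivatives and that the strength of identification vanishes like $|v-u_0|^\kappa$, with $\kappa$ an integer. For suitable bandwidths we prove the following.

1. If $m\ge\kappa$, the estimator is consistent uniformly over all dates, including $u_0$.
2. If $m\ge2\kappa$, it is asymptotically normal along every sequence of dates, and ordinary Wald intervals are valid. When identification is lost because a coefficient changes sign, $m\ge1$ suffices.
3. Neither of the conditions $m\ge\kappa$ and $m\ge2\kappa$ can be relaxed in general.
4. The worst-case rate of the estimator is $n^{-(m+1-\kappa)/(2m+3)}$, up to arbitrarily small powers of $n$. This is not optimal. For $\kappa\le m$, a two-step estimator attains the minimax rate $n^{-(m+1)/(2m+2\kappa+3)}$.

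Two literatures are closest to this work. The first concerns scalar regression with a vanishing design density (Hengartner and Linton, 1996; Hall et al., 1997; Gaïffas, 2005). Our optimal exponent is the one found there for a density vanishing to order $2\kappa$. That problem is linear and involves a single curve, so no order conditions arise and ordinary local polynomials are optimal. Here, approximation error in the well-identified directions contaminates the weak ones, and the objective need not be locally quadratic.

The second concerns weak identification of constant parameters. Our sign-change models have the structure studied by Andrews and Cheng (2012). Our condition for normality is a local analogue of the fourth-root condition of Antoine and Renault (2012). The non-normal limit in Theorem 4 is of the type found under singular information by Rotnitzky et al. (2000). An exactly unidentified constant parameter cannot be estimated. A time-varying one can, because neighbouring dates carry information about it.

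Section 2 introduces the estimators and three examples. Section 3 develops the theory and Section 4 applies it. Proofs are in the Appendix.

## 2 Framework

A time series is observed at $t=1,\dots,n$. It is generated with parameter $\theta_t=\theta(t/n)$, which lies in a compact convex set $\Theta\subset\mathbb R^d$. As in KL, $\ell_{n,t}(\theta)$ is the contribution of observation $t$ to an objective function, and $\ell_t^*(\theta|v)$ is its stationary counterpart when the model is frozen at date $v\in[0,1]$.

Given a date $u$, a kernel $K$ and a bandwidth $b$, put
$$N=nb,\qquad z_t=\frac{t/n-u}{b},\qquad \langle f_t\rangle=\frac1N\sum_{t=1}^nK(z_t)f_t .$$
Let $\mathcal P$ be the space of $\mathbb R^d$-valued polynomials of degree at most $m$, with norm $|q|=\max_{|z|\le1}|q(z)|$. We write $q_t=q(z_t)$. With $\mathcal A=\{p\in\mathcal P:p([-1,1])\subset\Theta\}$, the estimator analysed by KL is
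$$\hat\theta(u)=\hat p(0),\qquad \hat p\in\arg\max_{p\in\mathcal A}Q(p),\qquad Q(p)=\langle\ell_{n,t}(p_t)\rangle .\tag{1}$$

In each example below, $\pi$ is unidentified when $\gamma=0$. The processes start from zero, the $\varepsilon_t$ are i.i.d. $N(0,1)$, and $\rho<1$.

**Example 1 (ARMA).** Let $Y_{n,t}=\mu_{n,t}+\varepsilon_t$ with $\mu_{n,t}=\gamma_tY_{n,t-1}+\pi_t\mu_{n,t-1}$. With $\phi=\gamma+\pi$, this is the model
$$Y_{n,t}=\phi_tY_{n,t-1}+\varepsilon_t-\pi_t\varepsilon_{t-1}.$$
Take $\Theta=\{(\gamma,\pi):|\pi|\le\rho,\ |\phi|\le\rho\}$ and
$$\ell_{n,t}(\theta)=-\tfrac12\{Y_{n,t}-\gamma Z_{n,t}(\pi)\}^2,\qquad Z_{n,t}(\pi)=\sum_{j=0}^{t-2}\pi^jY_{n,t-1-j}.$$

**Example 2 (smooth threshold autoregression).** Let $Y_{n,t}=f_{\theta_t}(Y_{n,t-1})+\varepsilon_t$, where
$$f_\theta(y)=\omega+\alpha y+\gamma G(y,\pi),\qquad G(y,\pi)=\log(1+e^{y-\pi}).$$
Here $\pi$ is the threshold and $\gamma$ is the difference between the two slopes. The set $\Theta$ is a box on which $|\alpha|+|\gamma|\le\rho$, and $\ell_{n,t}$ is the conditional log-density.

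**Example 3 (nonlinear Poisson autoregression).** Given the past, $Y_{n,t}$ is Poisson with mean $f_{\theta_t}(Y_{n,t-1})$, where now $G(y,\pi)=e^{-\pi y}$. The set $\Theta$ is a box on which $\alpha\ge0$, $\pi>0$, $\omega>|\gamma|$ and $\alpha+|\gamma|\le\rho$. Again $\ell_{n,t}$ is the conditional log-density.

## 3 Asymptotic theory

Define
$$D(\theta|v)=\mathbb E[\ell_t^*(\theta(v)|v)-\ell_t^*(\theta|v)],\qquad J(v)=\nabla^2D(\theta(v)|v),$$
$$\Omega(v)=\operatorname{Var}\nabla\ell_t^*(\theta(v)|v),\qquad r=b^{m+1}+N^{-1/2}.$$
The positive constants $c$, $C$ and $\rho<1$ may change from line to line. The symbol $\asymp$ denotes two-sided bounds up to constants, in the positive semidefinite order for matrices.

For families of random variables, $X\prec Y$ means that for each $\epsilon>0$, with probability tending to one, $|X|\le n^\epsilon Y$ holds for all members of the family simultaneously. All bounds are uniform over models and paths that satisfy the assumptions with the same constants.

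**Assumption 1.** (i) $K$ is Lipschitz, positive on $(-1,1)$ and zero elsewhere. (ii) $b\to0$ and $N\ge n^c$. (iii) The path $\theta(\cdot)$ stays at distance at least $c$ from the boundary of $\Theta$, and its derivatives of orders $0,\dots,m$ are Lipschitz.

**Assumption 2.** For each $v$, $\ell_t^*(\cdot|v)$ is a fixed function of $(\xi_t,\xi_{t-1},\dots)$, where the $\xi_t$ are i.i.d. Uniformly in $v$:

(i) every moment of $\|\ell_t^*(\cdot|v)\|_{C^4(\Theta)}$ is bounded;

(ii) for each $L$, some function of $(\xi_t,\dots,\xi_{t-L+1})$ approximates $\ell_t^*(\cdot|v)$ with mean squared $C^2(\Theta)$ error at most $C\rho^L$;

(iii) for each $\nu<1$, $\mathbb E\|\ell_{n,t}-\ell_t^*(\cdot|t/n)\|_{C^2(\Theta)}\le C_\nu(n^{-\nu}+\rho^t)$.

**Assumption 3.** (i) The score $\nabla\ell_t^*(\theta(v)|v)$ has mean zero given $\xi_{t-1},\xi_{t-2},\dots$. (ii) With $g(x)=\min(x^2,|x|)$,
$$\mathbb E\,g\big(\ell_t^*(\theta|v)-\ell_t^*(\theta(v)|v)\big)\le C\,D(\theta|v)\quad\text{for all }\theta,v.$$

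Assumption 2(iii) is a form of KL's uniform local stationarity, needed only at $v=t/n$. Our moment, smoothness and dependence conditions are stronger than theirs.

Assumption 3(ii) holds for every correctly specified conditional likelihood. Indeed, a log-likelihood ratio $\Delta$ has $\mathbb Ee^\Delta\le1$, so $D\ge\mathbb E(e^\Delta-1-\Delta)\ge c\,\mathbb Eg(\Delta)$.

The next assumption replaces both identification and non-singularity.

**Assumption 4.** For some function $w\ge0$, which may vanish, $D(\theta|v)\ge w(v)^2|\theta-\theta(v)|^2$ for all $\theta$ and $v$.

**Definition 1.** The *strength of identification in the window* is $\sigma(u)\ge0$, where
$$\sigma(u)^2=\min_{q\in\mathcal P,\,|q|=1}\langle w(t/n)^2|q_t|^2\rangle .$$
The model has a *failure of order* $\kappa>0$ if Assumption 4 holds with $w(v)=c\operatorname{dist}(v,S)^\kappa$, for a non-empty set $S\subset[0,1]$ whose points are at least $c$ apart.

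A polynomial that is small on a fixed fraction of the window is small on all of it. For a failure of order $\kappa$, this gives
$$\sigma(u)\asymp\{b+\operatorname{dist}(u,S)\}^\kappa,\tag{2}$$
which is positive even on $S$.

**Theorem 1.** *Under Assumptions 1–4, simultaneously for all $u\in[0,1]$,*
$$|\hat\theta(u)-\theta(u)|\prec r/\sigma(u).$$
*In particular, for a failure of order $\kappa<m+1$ and $b=n^{-1/(2m+3)}$,*
$$\sup_{u\in[0,1]}|\hat\theta(u)-\theta(u)|\prec n^{-(m+1-\kappa)/(2m+3)}.$$

The order condition says that the signal $b^\kappa$ in the weak direction exceeds the approximation error $b^{m+1}$ in the other directions.

For inference we use the ordinary sandwich estimator. Let $\mathbf z_t=(1,z_t,\dots,z_t^m)^\top$ and $\hat s_t=\nabla\ell_{n,t}(\hat p_t)$, and put
$$\hat H=-\langle\mathbf z_t\mathbf z_t^\top\otimes\nabla^2\ell_{n,t}(\hat p_t)\rangle,\qquad \hat W=\langle K(z_t)\,\mathbf z_t\mathbf z_t^\top\otimes\hat s_t\hat s_t^\top\rangle .$$
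Let $\hat V$ be the upper left $d\times d$ block of $N^{-1}\hat H^{-1}\hat W\hat H^{-1}$. The bias is $B_n=\bar p(0)-\theta(u)$, where $\bar p\in\mathcal P$ minimises $\langle(\theta_t-p_t)^\top J(t/n)(\theta_t-p_t)\rangle$.

**Assumption 5.** $J(v)\asymp\Omega(v)\asymp\bar J(v)$ for some matrix function $\bar J$ whose derivatives of orders $0,\dots,m$ are Lipschitz.

**Theorem 2.** *Let Assumptions 1–5 hold and let $u=u_n$ be any sequence of dates. Suppose that $nb^{2m+3}=O(1)$ and that, for some $\epsilon>0$,*
$$nb\,\sigma(u_n)^4\ge n^\epsilon.\tag{3}$$
*Then, for any non-zero vectors $a=a_n$,*
$$\frac{a^\top\{\hat\theta(u_n)-\theta(u_n)-B_n\}}{(a^\top\hat Va)^{1/2}}\to^dN(0,1),\qquad \frac{a^\top B_n}{(a^\top\hat Va)^{1/2}}=O_p\big(\sqrt{nb^{2m+3}}\big).$$
*Moreover, $a^\top\hat Va/a^\top V_na\to^p1$ for non-random matrices $V_n$.*

For a failure of order $\kappa$, the coverage of pointwise Wald intervals therefore converges to its nominal level, uniformly in the date, whenever
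$$n^{-1/(4\kappa+1)+\epsilon}\le b=o(n^{-1/(2m+3)}).$$
Such bandwidths exist exactly when $m+1>2\kappa$. The set $S$ need not be known. Condition (3) makes the square of the estimation error $r/\sigma$ negligible relative to $r$.

### 3.1 Models with a sign change

For $\kappa=1$, Theorem 2 covers local quadratic fitting but just misses local linear fitting. The structure of our examples closes this gap. Partition $\theta=(\psi,\pi)$, and let $\gamma$ be a coordinate of $\psi$.

**Assumption 6.** (i) $\ell_t^*(\theta|v)$ does not depend on $\pi$ when $\gamma=0$, and Assumption 2(i) holds for every $C^j$ norm. (ii) $\Omega(v)\asymp J(v)$ and
$$D(\theta|v)\asymp|\psi-\psi(v)|^2+\gamma(v)^2|\pi-\pi(v)|^2 .$$
(iii) $|\gamma(v)|\asymp\operatorname{dist}(v,S)$, with $S$ as in Definition 1.

For a continuously differentiable path, (iii) says that $\gamma(\cdot)$ has zeros and that all of them are simple. Assumption 6 implies Assumption 4 with $\kappa=1$, and Assumption 5 with $\bar J=\operatorname{diag}(I,\gamma^2I)$.

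**Theorem 3.** *Under Assumptions 1–3 and 6, Theorem 2 holds with (3) replaced by $nb\,\sigma(u_n)^2\ge n^\epsilon$. For every $m\ge1$, Wald intervals are thus valid uniformly in the date if $n^{-1/3+\epsilon}\le b=o(n^{-1/(2m+3)})$.*

### 3.2 Sharpness of the order conditions

**Theorem 4.** *Fix $K$, $m\ge0$ and an integer $\kappa\ge1$, and consider bandwidths satisfying Assumption 1. For each statement below there is a Gaussian likelihood model that satisfies Assumptions 2–5, has a failure of order $\kappa$ at a single date $u_0$, and has the stated property.*

*(i) If $\kappa\le m+1$, then for every bandwidth sequence there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \sup_{\theta(\cdot)}\ \mathbb P\big(|\hat\theta(u_0)-\theta(u_0)|\ge c\min\{1,r/b^\kappa\}\big)>0,$$
*where the supremum is over paths satisfying Assumption 1(iii) with suitable fixed constants.*

*(ii) If $2\kappa\ge m+1$ and $nb^{2m+3}\to0$, then $\hat\theta(u_0)$ has no non-degenerate normal limit under any non-random centring and scaling.*

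By (i), the bound in Theorem 1 is sharp up to $n^\epsilon$, and no bandwidth gives uniform consistency when $\kappa=m+1$. By (ii), when $m<2\kappa$, asymptotic normality can fail for every undersmoothing bandwidth.

### 3.3 The optimal rate

The bias in Theorem 1 can be reduced by undersmoothing and then smoothing again. Fan and Zhang (1999) used this device for coefficients of unequal smoothness. We combine it with extrapolation from three separate intervals, so that $S$ need not be located.

Let $0<\kappa\le m$ and put
$$h=n^{-1/(2m+2\kappa+3)},\qquad k=\lceil h^{-\kappa/(m+1)}\rceil,\qquad b=h/(2k).$$
For $u\le1/2$, take the intervals $[u,u+h]$, $[u+2h,u+3h]$ and $[u+4h,u+5h]$. For $u>1/2$, reflect them about $u$. Then proceed as follows.

1. Divide each interval into $k$ windows of length $2b$, and compute (1) at their centres.
2. On each interval, fit a polynomial of degree $m$ to these $k$ estimates by least squares, and evaluate it at $u$.
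3. Let $\tilde\theta(u)$ be the coordinatewise median of the three values.

**Theorem 5.** *Let Assumptions 1–4 hold, with a failure of order $\kappa\le m$.*

*(i) For all sufficiently large $M$,*
$$\sup_{u\in[0,1]}\mathbb P\big(|\tilde\theta(u)-\theta(u)|>Mh^{m+1}\big)\le C/M^2+o(1).$$

*(ii) Suppose that $\sum_t\ell_{n,t}(\theta_t)$ is the log-likelihood of the path. Suppose also that some vector function $e(\cdot)$, as smooth as $\theta(\cdot)$, satisfies $e(u_0)\ne0$ and $e(v)^\top J(v)e(v)\le C|v-u_0|^{2\kappa}$. Let $\chi$ be smooth, supported in $[-1,1]$ and positive at zero, and put*
$$\theta^\dagger(v)=\theta(v)+h^{m+1}\chi\{(v-u_0)/h\}\,e(v).$$
*Then $\theta^\dagger$ satisfies Assumption 1(iii) for large $n$. Under one of the two paths, any estimator of the parameter at $u_0$ has error at least $ch^{m+1}$ with probability at least $c$.*

The rate $h^{m+1}$ is therefore minimax over any class that satisfies our assumptions and contains both paths. This applies to the model of Theorem 4(i), for every integer $\kappa\le m$, and to our three examples. We do not determine the minimax rate for $\kappa>m$, and $\tilde\theta$ uses $\kappa$ as an input.

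## 4 Applications

**Corollary 1.** *In each of Examples 1–3, let $m\ge1$ and let Assumptions 1 and 6(iii) hold. Then Assumptions 2–6 hold, and:*

*(i) with $b=n^{-1/(2m+3)}$, $\sup_u|\hat\theta(u)-\theta(u)|\prec n^{-m/(2m+3)}$;*

*(ii) Wald intervals are valid uniformly in the date if $n^{-1/3+\epsilon}\le b=o(n^{-1/(2m+3)})$;*

*(iii) the minimax rate for $\pi(u_0)$, $u_0\in S$, over such paths is $n^{-(m+1)/(2m+5)}$, and $\tilde\theta$ attains it.*

At identified interior dates, KL find that the local constant and local linear estimators have the same rate and variance. At a root cancellation they differ in whether they converge at all. Dots denote time derivatives.

**Corollary 2.** *In Example 1, let $K$ be symmetric and let Assumption 1 hold with $m=1$. Suppose that all zeros of $\gamma(\cdot)$ are simple. Let $u_0\in(0,1)$ be one of them, and put $\pi_0=\pi(u_0)$.*

*(i) If $\dot\phi(u_0)\ne0$, the local constant estimator of $\pi_0$ is inconsistent for every bandwidth sequence with $b\to0$ and $nb\to\infty$.*

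*(ii) If $n^{-1/3+\epsilon}\le b=o(n^{-1/5})$, the local linear estimator satisfies*
$$\sqrt{nb^3}\,\{\hat\pi(u_0)-\pi_0\}\to^dN\left(0,\ \frac{\int z^2K^2}{(\int z^2K)^2}\,\frac{(1-\pi_0^2)^3}{\dot\gamma(u_0)^2}\right).$$

The frozen process at $u_0$ is white noise and carries no information about $\pi_0$. The precision in (ii) comes from the speed $\dot\gamma(u_0)$ at which the two roots pass each other.

## A Appendix

### A.1 Auxiliary results

We use two standard facts.

- If a martingale difference array satisfies $\sum_tX_t^2\to^p1$ and $\mathbb E\max_tX_t^2\to0$, then $\sum_tX_t\to^dN(0,1)$ (McLeish, 1974).
- If two laws have Kullback–Leibler divergence at most $C$, every test between them has an error probability of at least $e^{-C}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). We call this the two-point bound.

**Lemma 1.** *Let $X_t(a)$, $t\le n$, be real random variables indexed by a bounded set of fixed dimension. Suppose that $|X_t(a)|\le M_t$ and $|X_t(a)-X_t(a')|\le n^CM_t|a-a'|$, where each moment of $M_t$ is uniformly bounded. Suppose also that, for each $L$, $X_t(a)$ is within $C\rho^L$ in $L_1$ of a function of $(\xi_t,\dots,\xi_{t-L+1})$. Then, simultaneously in $a$,*
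$$\sum_t\{X_t(a)-\mathbb EX_t(a)\}\prec1+\Big\{\sum_t\mathbb Eg(X_t(a))\Big\}^{1/2}.$$

*Proof.* Since $g$ is Lipschitz, it suffices to treat a net of mesh $n^{-C-2}$, which has polynomially many points. Put $A=n^\epsilon$ and $L=\lceil\log^2n\rceil$. Let $\tilde X_t$ be the approximation of $X_t(a)$, clipped to $[-A,A]$.

The error $\mathbb E|X_t(a)-\tilde X_t|$ decays faster than every power of $n$. By Markov's inequality we may therefore replace $X_t$ by $\tilde X_t$ on the whole net. Also,
$$\sum_t\mathbb E\tilde X_t^2\le V:=1+A\sum_t\mathbb Eg(X_t(a)).$$
Within each residue class modulo $L$, the $\tilde X_t$ are independent. By Bernstein's inequality, their centred sum exceeds $\sqrt{2VL}+2AL$ in absolute value with probability at most $2e^{-L}$. A union bound over the classes and the net completes the proof, since $\epsilon$ is arbitrary. ∎

The next lemma is a third-order version of Glaeser's (1963) inequality for non-negative functions. It shows that third derivatives must be small wherever the information is small.

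**Lemma 2.** *Write $J=J(v)$ and $|x|_J^2=x^\top Jx$. For $\theta(v)+x\in\Theta$ and all $y$,*
$$\big|D(\theta(v)+x|v)-\tfrac12|x|_J^2\big|\le\tfrac14|x|_J^2+C|x|^4,$$
$$\big|y^\top\{\nabla^2D(\theta(v)+x|v)-J\}y\big|\le C\big(|x|_J|y|^2+|y|_J|x||y|+|x|^2|y|^2\big).$$

*Proof.* The function $D(\cdot|v)$ is non-negative, vanishes at $\theta(v)$ and is bounded in $C^4$. Let $T$ be its third derivative at $\theta(v)$, and write $T(x)=T[x,x,x]$. For a unit vector $e$ and $0<s\le c$,
$$0\le D(\theta(v)\pm se|v)\le\tfrac12s^2|e|_J^2\pm\tfrac16s^3T(e)+Cs^4 .$$
Thus $|T(e)|\le3|e|_J^2/s+Cs$. Take $s$ to be a small multiple of $|e|_J$, or let $s\downarrow0$ if $|e|_J=0$. This gives $|T(x)|\le C|x|_J|x|^2$.

Now use the identity $6sT[x,y,y]=T(y+sx)-T(y-sx)-2s^3T(x)$ with $s=|y|/|x|$. It yields
$$|T[x,y,y]|\le C(|x|_J|y|^2+|y|_J|x||y|).$$
Both claims follow by Taylor expansion. ∎

### A.2 Proofs of results in Section 3

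**Proof of (2).** The upper bound is immediate. The observed window contains $z\in[0,1]$ or $z\in[-1,0]$; suppose the former. On one of the intervals $[0,1/4]$ and $[1/2,3/4]$ we have $\operatorname{dist}(u+bz,S)\ge c\{b+\operatorname{dist}(u,S)\}$. The kernel is bounded below there. For large $N$, the mean of $|q_t|^2$ over that interval is at least $c|q|^2$, by equivalence of norms on $\mathcal P$. The same argument applies with $K^2$ in place of $K$. ∎

**Notation and basic bounds.** Put $\beta=m+1$, $\ell_t=\ell_t^*(\cdot|t/n)$, $D_t=D(\cdot|t/n)$, $J_t=J(t/n)$ and $s_t=\nabla\ell_t(\theta_t)$. Let $M_t=\|\ell_t\|_{C^4}$ and $R_t=\|\ell_{n,t}-\ell_t\|_{C^2}$. Assumption 2 gives $\max_{t\le n}M_t\prec1$ and $\sum_{t\le n}R_t\prec1$. Other maxima over $t$ are taken within the window.

Let $p^0(z)=\sum_{j\le m}\theta^{(j)}(u)(bz)^j/j!$. For large $n$ it lies at distance at least $c$ from the boundary of $\mathcal A$, and $|p^0_t-\theta_t|\le Cb^\beta$.

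Write $\bar D(p)=\langle D_t(p_t)\rangle$. Simultaneously in $u$, $p\in\mathcal A$ and $q\in\mathcal P$,
$$Q(p)-\langle\ell_{n,t}(\theta_t)\rangle+\bar D(p)\prec\{\bar D(p)/N\}^{1/2}+1/N,\tag{A.1}$$
$$Q''(p)[q,q]+\langle q_t^\top\nabla^2D_t(p_t)q_t\rangle\prec N^{-1/2}|q|^2,\tag{A.2}$$
$$Q'(p^0)[q]-\langle q_t^\top s_t\rangle-\langle q_t^\top J_t(\theta_t-p_t^0)\rangle\prec r^2|q|.\tag{A.3}$$
To see this, take $|q|=1$. Replacing $\ell_{n,t}$ by $\ell_t$ costs $\prec1/N$ in each line. Then apply Lemma 1 with index $(u,p,q)$; the summands are Lipschitz in $u$ with constant at most $CnM_t$.

For (A.1), use Assumption 3(ii). For (A.2), the summands have bounded second moments. For (A.3), the variable $\nabla\ell_t(p^0_t)-s_t$ has second moment $O(b^{2\beta})$ and mean $J_t(\theta_t-p^0_t)+O(b^{2\beta})$.

**Proof of Theorem 1.** We have $Q(\hat p)\ge Q(p^0)$ and $\bar D(p^0)\le Cb^{2\beta}$. Hence (A.1) gives $\bar D(\hat p)\prec r^2$. By Assumption 4 and the triangle inequality,
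$$\sigma(u)|\hat p-p^0|\le\bar D(\hat p)^{1/2}+\bar D(p^0)^{1/2}\prec r.\tag{A.4}$$
Since $p^0(0)=\theta(u)$, the first claim follows. The second follows from (2). ∎

Write $\sigma=\sigma(u)$. Define the inner product $(p,q)=\langle p_t^\top J_tq_t\rangle$, with norm $\|\cdot\|$, and use the same notation for sequences. Assumption 4 gives $J(v)\ge2w(v)^2I$, so
$$|q|\le\|q\|/\sigma,\qquad\sigma\le C.$$
Define $\delta^S,\delta^B\in\mathcal P$ by
$$(q,\delta^S)=\langle q_t^\top s_t\rangle,\qquad(q,\delta^B)=\langle q_t^\top J_t(\theta_t-p^0_t)\rangle\qquad\text{for all }q\in\mathcal P.$$
Then $\delta^B(0)=B_n$ and $\|\delta^B\|\le Cb^\beta$.

**Lemma 3.** *Let Assumptions 1–4 hold. Put $\eta=r/\sigma^2$, or $\eta=r/\sigma$ under Assumption 6, and fix $\epsilon>0$. Simultaneously for all dates with $\eta\le n^{-\epsilon}$, all $q\in\mathcal P$ and all $p$ on the segment from $p^0$ to $\hat p$:*

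*(a) $Q''(p)[q,q]+\|q\|^2\prec\eta\|q\|^2$;*

*(b) $\langle\{q_t^\top(\hat s_t-s_t)\}^2\rangle^{1/2}\prec\eta\|q\|$;*

*(c) $\|\hat p-p^0-\delta^S-\delta^B\|\prec\eta r$.*

*Proof.* Put $x_t=p_t-\theta_t$. By (A.4), $\max_t|x_t|\prec r/\sigma$.

*General case.* For $p=\hat p$, Lemma 2 gives
$$\|x\|^2\le C\{\bar D(\hat p)+\max_t|x_t|^4\}\prec r^2+r^4/\sigma^4\le2r^2.$$
The bound $\|x\|\prec r$ also holds at $p^0$, and hence along the segment. By (A.2), Lemma 2 and the Cauchy–Schwarz inequality, the left side of (a) is
$$\prec r|q|^2+(r/\sigma)\|q\||q|+(r/\sigma)^2|q|^2\le C\eta\|q\|^2.$$
Next, $|\hat s_t-s_t|\le R_t+CM_t|\hat p_t-\theta_t|$. The left side of (b) is therefore $\prec(N^{-1/2}+r/\sigma)|q|\le C\eta\|q\|$.

*Under Assumption 6.* Here $J_t\asymp\operatorname{diag}(I,\gamma_t^2I)$, and $|\gamma_t|\le C\sigma$ in the window. Hence
$$\|q\|\asymp|q_\psi|+\sigma|q_\pi|.\tag{A.5}$$
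Assumption 6(ii) gives $\|x\|\prec r$ directly. Thus $|x_{t,\psi}|\prec r$ and $|x_{t,\pi}|\prec r/\sigma$.

Consider the box centred at $\theta_t$ with half-width $c\sigma$ in $\psi$ and $c$ in $\pi$. It contains $p_t$ with probability tending to one. On it, $0\le D_t\le C\sigma^2$. Second derivatives are bounded, so Taylor's formula in $\psi$ gives $|\nabla_\psi D_t|\le C\sigma$.

Apply the interpolation inequality $\|f\|_{C^3}\le C_j\|f\|_\infty^{1-3/j}\|f\|_{C^j}^{3/j}$ in the variable $\pi$, with $j$ large. Since $\sigma\ge c/n$, the $\pi$-derivatives up to order three of $D_t$ are $\prec\sigma^2$, and those of $\nabla_\psi D_t$ are $\prec\sigma$. By the mean value theorem, the $\psi\psi$, $\psi\pi$ and $\pi\pi$ blocks of $\nabla^2D_t(p_t)-J_t$ are then respectively
$$\prec\eta,\qquad\prec\sigma\eta,\qquad\prec\sigma^2\eta.\tag{A.6}$$

Near the true path, Assumption 6(i) gives $|\nabla_\pi\ell_t|+|\nabla^2_{\pi\pi}\ell_t|\le C|\gamma|M_t$. Apply Lemma 1 block by block. The sampling errors in (A.2) are $\prec N^{-1/2}$ in the first two blocks and $\prec\sigma N^{-1/2}+N^{-1}$ in the third. They too satisfy (A.6), and (a) follows from (A.5).

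For (b), the $R_t$ contribute $\prec N^{-1/2}|q|\le\eta\|q\|$. The $\psi$ and $\pi$ components of $\nabla\ell_t(\hat p_t)-s_t$ are $\prec\eta$ and $\prec\sigma\eta$ respectively. Now use (A.5) again.

*Part (c), in both cases.* By (A.4), $\hat p$ is interior with probability tending to one. With $\delta=\hat p-p^0$,
$$0=Q'(p^0)[q]+\int_0^1Q''(p^0+s\delta)[\delta,q]\,ds.$$
Use (A.3), part (a), $\|\delta\|\prec r$ and $r^2|q|\le C\eta r\|q\|$. They give $(q,\delta-\delta^S-\delta^B)\prec\eta r\|q\|$ for all $q$, which is (c). ∎

**Proof of Theorems 2 and 3.** Here $r\asymp N^{-1/2}$, so $\eta$ is bounded by a negative power of $n$ and Lemma 3 applies. Let
$$W[q]=\langle K(z_t)\,q_t^\top\Omega(t/n)q_t\rangle,\qquad\tilde W[q]=\langle K(z_t)(q_t^\top s_t)^2\rangle,$$
and define $\hat W[q]$ like $\tilde W[q]$, with $\hat s_t$ in place of $s_t$.

We first show that $W[q]\asymp\|q\|^2$. Under Assumption 6 this holds because (A.5) is also valid for the kernel $K^2$. In the general case, $q(z)^\top\bar J(u+bz)q(z)$ differs from a polynomial $P$ of degree at most $3m$ by $O(b^\beta|q|^2)=O(\eta\|q\|^2)$. Equivalence of norms gives $\langle K(z_t)|P(z_t)|\rangle\asymp\langle|P(z_t)|\rangle$, and Assumption 5 gives the claim.

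Next,
$$\max_t\{\mathbb E(q_t^\top s_t)^4\}^{1/2}\le C\sqrt N\,\eta\|q\|^2.\tag{A.7}$$
Indeed, the left side is at most $C|q|^2$ in general, and at most $C\|q\|^2$ under Assumption 6. Lemma 1 now gives
$$\tilde W[q]-W[q]\prec|q|^2/N+\eta\|q\|^2\le C\eta\|q\|^2.$$
Together with Lemma 3(b), this shows that $\tilde W[q]/W[q]$ and $\hat W[q]/W[q]$ tend to one in probability, uniformly in $q\ne0$.

Define $q^a$ by $(q^a,q)=a^\top q(0)$ for all $q$, and let $V_n=\operatorname{Var}\delta^S(0)$. Then $a^\top\delta^S(0)=\langle q_t^{a\top}s_t\rangle$ and $a^\top V_na=W[q^a]/N\asymp\|q^a\|^2/N$. The martingale differences
$$X_t=K(z_t)\,q_t^{a\top}s_t/(NW[q^a])^{1/2}$$
satisfy $\sum_tX_t^2\to^p1$. By (A.7), they also satisfy $\mathbb E\max_tX_t^2\le(\sum_t\mathbb EX_t^4)^{1/2}\le C\eta$. Hence $a^\top\delta^S(0)/(a^\top V_na)^{1/2}\to^dN(0,1)$.

On the same scale, the Cauchy–Schwarz inequality shows that the remainder in Lemma 3(c) contributes $\prec\eta$, and that $B_n$ contributes $O(\sqrt Nb^\beta)$.

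Finally, $a^\top\hat Va=\hat W[\hat q^a]/N$, where $\hat q^a$ solves $-Q''(\hat p)[\hat q^a,q]=a^\top q(0)$ for all $q$. Lemma 3(a) gives $\|\hat q^a-q^a\|\prec\eta\|q^a\|$. Therefore $a^\top\hat Va/a^\top V_na\to^p1$. ∎

**Proof of Theorem 4.** In both models the errors $\varepsilon_t$ are i.i.d. $N(0,I_2)$, and Assumptions 2 and 3 are immediate.

(i) Let $\Theta=[-2,2]^2$ and $u_0=0$. For a constant $\tau>0$ chosen below, let
$$Y_{n,t}=\Lambda(t/n)\theta_t+\varepsilon_t,\qquad\Lambda(v)=\begin{pmatrix}1&v^\kappa\\0&\tau v^\kappa\end{pmatrix}.$$
Under every path, $D$ is quadratic and $J=\Omega=\Lambda^\top\Lambda\ge cv^{2\kappa}I$. So Assumptions 4 and 5 hold. By passing to subsequences, it suffices to consider two cases.

Suppose first that $Nb^{2\beta}$ is bounded. Compare the constant paths $(0,0)$ and $(0,a_n)$, where
$$a_n=\min\{1,N^{-1/2}b^{-\kappa}\}\asymp\min\{1,r/b^\kappa\}.$$
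The divergence between the laws of the data in the window is $O(Nb^{2\kappa}a_n^2)=O(1)$. The two-point bound gives the claim.

Suppose next that $Nb^{2\beta}\to\infty$. Take $\theta(v)=(v^\beta,-v^{\beta-\kappa})$ and write $p=(b^\beta q_1,b^{\beta-\kappa}q_2)$, with scalar polynomials $q_1,q_2$. The noise is negligible on this scale. The unconstrained estimate of $(q_1,q_2)$ thus converges in probability to the minimiser of
$$\int_0^1K(z)\big\{(q_1+z^\kappa q_2)^2+\tau^2z^{2\kappa}(q_2+z^{\beta-\kappa})^2\big\}dz.$$
As $\tau\to0$, this minimiser tends to the minimiser of the second term subject to $q_1=-z^\kappa q_2$. The constraint forces $\deg q_2\le m-\kappa$, with $q_2=0$ if $\kappa=\beta$.

In the limit, $q_2+z^{\beta-\kappa}$ is therefore the monic orthogonal polynomial of degree $\beta-\kappa$ for the weight $K(z)z^{2\kappa}$ on $[0,1]$. Its zeros lie in $(0,1)$, so it does not vanish at zero. Fix $\tau$ small enough. The restriction to $\mathcal A$ is then asymptotically inactive, and $b^{\kappa-\beta}$ times the error in the second coordinate converges to a non-zero constant.

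(ii) Let $\Theta=[-1,1]$, $u_0=1/2$ and
$$Y_{n,t}=\big((t/n-u_0)^\kappa\theta_t,\ \theta_t^2\big)^\top+\varepsilon_t,$$
with true path zero. Then $2D(\theta|v)=(v-u_0)^{2\kappa}\theta^2+\theta^4$ and $J=\Omega=(v-u_0)^{2\kappa}$, so Assumptions 4 and 5 hold.

The conditions in (ii) imply $Nb^{4\kappa}\to0$. With $q=N^{1/4}p$, it follows that
$$-2N\{Q(p)-Q(0)\}=\langle q_t^4-2P_n(z_t)q_t^2\rangle+o_p(1)(|q|+|q|^2).$$
Here $P_n$ is the weighted least squares polynomial of degree $2m$ fitted to $\sqrt N\varepsilon_{2,t}$. It converges in law to a Gaussian polynomial with full support. In particular, the minimiser $\hat q$ is $O_p(1)$.

When $P_n\le-1/2$ on $[-1,1]$, comparison with $q=0$ gives $\hat q=o_p(1)$. When $P_n$ is close enough to the constant $1$, comparison with $q=1$ gives $|\hat q(0)|\ge1/2$, except on an event of vanishing probability. Both cases have positive limiting probability.

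Every subsequential limit of $N^{1/4}\hat\theta(u_0)$ thus has an atom and is non-degenerate. By the convergence of types theorem, no affine normalisation gives a non-degenerate normal limit. ∎

**Proof of Theorem 5.** (i) For large $n$, at least two of the three intervals lie at distance at least $h/3$ from $S$. A median of three numbers lies between any two of them. It therefore suffices to bound the error from one such interval. On it, $\sigma\ge ch^\kappa$.

Since $nh=h^{-2\beta-2\kappa}$, we have
$$b^\beta\le h^{\beta+\kappa},\qquad kN\asymp h^{-2\beta-2\kappa},\qquad r\asymp h^{\beta+\kappa-\kappa/(2\beta)}.$$
As $\kappa\le\beta-1$, the ratio $r/\sigma^2$ is bounded by a negative power of $n$. Lemma 3(c) thus applies simultaneously at the centres $u_1,\dots,u_k$.

The extrapolated value is $\sum_ja_j\hat\theta(u_j)$. The weights are non-random, reproduce polynomials of degree $m$, and satisfy $|a_j|\le C/k$. The error has four parts.

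- The extrapolation error $\sum_ja_j\theta(u_j)-\theta(u)$ is $O(h^\beta)$.
- The terms $\delta^B(0)$ contribute $O(b^\beta/h^\kappa)=O(h^\beta)$.
- The remainders contribute $\prec r^2/h^{3\kappa}\asymp h^{2\beta-\kappa-\kappa/\beta}\le h^{\beta+1/\beta}$.
- The terms $\delta^S(0)$ have mean zero. They are uncorrelated because the windows are disjoint.

For the last part, Assumption 3(ii) and Fatou's lemma give $\Omega\le CJ$. Each $\delta^S(0)$ therefore has variance $O(N^{-1}h^{-2\kappa})$. Their weighted sum has variance $O\{(kN)^{-1}h^{-2\kappa}\}=O(h^{2\beta})$, and Chebyshev's inequality completes the proof.

(ii) The perturbation tends to zero, and its derivatives up to order $m$ have bounded Lipschitz constants. By Lemma 2,
$$D_t(\theta_t^\dagger)\le C(h^{2\beta+2\kappa}+h^{4\beta})\le Ch^{2\beta+2\kappa}.$$
The divergence between the two laws is thus at most
$$\sum_{|t/n-u_0|\le h}\{D_t(\theta_t^\dagger)+2\mathbb ER_t\}\le Cnh^{2\beta+2\kappa+1}+C(hn^{1-\nu}+1).$$
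This is bounded when $\nu$ is close to one. The paths differ by at least $ch^\beta$ at $u_0$, so the two-point bound applies. ∎

### A.3 Proofs of results in Section 4

**Proof of Corollary 1.** In all three examples, $\ell_t^*$ is a correctly specified conditional log-density, up to a constant. Hence Assumption 3 holds and $\Omega=J$. It remains to check Assumptions 2 and 6(i)–(ii), and the lower bound.

*Example 1.* We have $\mu_{n,t}=\phi_t\mu_{n,t-1}+\gamma_t\varepsilon_{t-1}$ for $t\ge2$. The variables $Y$, $Z$ and all $\pi$-derivatives of $Z$ are thus Gaussian moving averages with geometrically decaying coefficients. Freezing the Lipschitz path at $t/n$ changes them by $O(n^{-1}+\rho^t)$ in every $L_j$ norm. Assumptions 2 and 6(i) follow.

The spectral density of the frozen process is bounded above and away from zero, so
$$D(\theta|v)\asymp\sum_{j\ge0}\{\gamma\pi^j-\gamma(v)\pi(v)^j\}^2.$$
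The terms $j=0,1$ give the lower bound in Assumption 6(ii). The mean value theorem gives the upper bound.

*Examples 2 and 3.* Write $Y_{n,t}=F(Y_{n,t-1},\xi_t,\theta_t)$. Here $\xi_t=\varepsilon_t$ in Example 2, and in Example 3 it is a unit-rate Poisson process that is evaluated at the intensity. In both cases,
$$\mathbb E|F(y,\xi,\theta)-F(\bar y,\xi,\bar\theta)|\le\rho|y-\bar y|+C(1+|y|)|\theta-\bar\theta|,$$
$$\mathbb E|F(y,\xi,\theta)|^j\le\rho|y|^j+C_j.$$
Iteration gives a stationary solution and bounds on all moments. It gives $L_1$ error $O(\rho^L)$ from restarting the recursion $L$ steps back, and $L_1$ error $O(n^{-1}+\rho^t)$ from freezing the path at $t/n$. The log-density and its $\theta$-derivatives have polynomially bounded values and local Lipschitz constants in the observations. Hölder's inequality now gives Assumptions 2 and 6(i).

The frozen conditional mean is at most $C$ in absolute value with probability at least $1/2$. The stationary laws therefore dominate a fixed finite measure $\lambda$, equivalent to Lebesgue measure in Example 2 and to counting measure in Example 3. With $\bar\theta=\theta(v)$, the formulas for Gaussian and Poisson divergences give
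$$c\int\frac{(f_\theta-f_{\bar\theta})^2}{1+|y|}\,d\lambda\le D(\theta|v)\le C\,\mathbb E\big[(f_\theta-f_{\bar\theta})^2(Y_t^*)\big].$$
Furthermore,
$$f_\theta-f_{\bar\theta}=(\omega-\bar\omega)+(\alpha-\bar\alpha)y+(\gamma-\bar\gamma)G(y,\pi)+\bar\gamma(\pi-\bar\pi)\Delta(y),$$
where $\Delta(y)=\int_0^1\partial_\pi G(y,\pi+s(\bar\pi-\pi))\,ds$. The upper bound in Assumption 6(ii) follows. By continuity of the Gram matrix and compactness, the lower bound follows if $1,y,G,\Delta$ are linearly independent for every $(\pi,\bar\pi)$.

Suppose that $a_1+a_2y+a_3G+a_4\Delta=0$. Letting $y\to-\infty$ in Example 2, or $y\to\infty$ in Example 3, gives $a_1=a_2=0$. Now take the coefficient of $e^{jy}$ in Example 2, or set $y=j$ in Example 3. Either way,
$$a_3=a_4\int_0^je^{-s(\bar\pi-\pi)}ds,\qquad j=1,2.$$
The two integrals differ, so $a_3=a_4=0$.

*Lower bound.* Let $e$ be the unit vector in the $\pi$ direction. The path $\theta^\dagger$ has the same $\gamma(\cdot)$ as $\theta$, so it belongs to the class. Theorem 5(ii) covers Examples 2 and 3.

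In Example 1, let $d_t$ be the difference between the conditional means under the two paths, computed from the same data. The divergence is $\frac12\sum_t\mathbb Ed_t^2$, and
$$d_t=\pi_t^\dagger d_{t-1}+(\pi_t^\dagger-\pi_t)\mu_{n,t-1}.$$
For $|t/n-u_0|\le h$ we have $\mathbb E\mu_{n,t-1}^2\le Ch^2$. The divergence is therefore $O(nh^{2\beta+3})=O(1)$, and the two-point bound applies. ∎

**Proof of Corollary 2.** (i) Up to a constant, the local constant objective is $\gamma A_1(\pi)-\gamma^2A_2(\pi)/2$, where
$$A_1(\pi)=\langle\varepsilon_tZ_{n,t}(\pi)\rangle+\langle\mu_{n,t}Z_{n,t}(\pi)\rangle,\qquad A_2(\pi)=\langle Z_{n,t}(\pi)^2\rangle.$$
In the window, the moving average coefficients of $\mu_{n,t}$ are $O(b\rho^j)$. The Gaussian fourth-moment formula then shows that the two terms of $A_1$ have standard deviations $O(N^{-1/2})$ and $O(bN^{-1/2})$. Moreover,
$$\mathbb EA_1(\pi)=\Big\langle\frac{\Gamma(t/n)}{1-\pi\phi(t/n)}\Big\rangle+O(1/n).\tag{A.8}$$
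Here $\Gamma(v)=\gamma(v)\{1-\phi(v)\pi(v)\}/\{1-\phi(v)^2\}$ is the frozen first autocovariance, so $\Gamma(u_0)=0$ and $\dot\Gamma(u_0)=\dot\gamma(u_0)$. The same statements hold after differentiating in $\pi$.

Put $\bar r=b^2+N^{-1/2}$. Since $K$ is symmetric, $A_1$ and its first three derivatives are $O(\bar r)$ in $L_2$, uniformly in $\pi$. Hence $\|A_1\|_{C^2}=O_p(\bar r)$. In the same way, $A_2$ converges in probability in $C^1$ to $(\int K)/(1-\pi^2)$.

Suppose that $\hat\pi\to^p\pi_0$. Almost surely $A_1(\pi_0)\ne0$, so the maximum is positive and $\hat\gamma\ne0$. Also $\hat\gamma\to^p0$, so the maximiser is interior with probability tending to one. The two first-order conditions give $A_1'(\hat\pi)=A_1(\hat\pi)A_2'(\hat\pi)/\{2A_2(\hat\pi)\}$. It follows that
$$T_n:=A_1'(\pi_0)-\frac{\pi_0}{1-\pi_0^2}A_1(\pi_0)=o_p(\bar r).\tag{A.9}$$

On the other hand, (A.8) and $\phi(u_0)=\pi_0$ give
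$$\mathbb ET_n=\Big\langle\frac{\Gamma(t/n)\{\phi(t/n)-\pi_0\}}{(1-\pi_0^2)\{1-\pi_0\phi(t/n)\}^2}\Big\rangle+O(1/n)=b^2\,\frac{\dot\gamma(u_0)\dot\phi(u_0)\int z^2K}{(1-\pi_0^2)^3}+o(\bar r).$$
Also $T_n-\mathbb ET_n=\langle\varepsilon_tU_t\rangle+o_p(N^{-1/2})$, where
$$U_t=Z_{n,t}'(\pi_0)-\pi_0Z_{n,t}(\pi_0)/(1-\pi_0^2)$$
is a non-zero linear filter of the past. The martingale central limit theorem gives $\sqrt N\langle\varepsilon_tU_t\rangle$ a non-degenerate normal limit.

Along any subsequence on which $b^2/\bar r$ converges, $T_n/\bar r$ thus has a Gaussian limit whose mean and variance are not both zero. This contradicts (A.9).

(ii) By Theorem 3, it remains to compute $V_n$. We have $J(v)=\operatorname{diag}(1,\gamma(v))\,J^\circ(v)\operatorname{diag}(1,\gamma(v))$, where $J^\circ(v)$ is the frozen covariance matrix of $(Z,\partial_\pi Z)$. It is continuous in $v$, and
$$J^\circ(u_0)=\begin{pmatrix}(1-\pi_0^2)^{-1}&\pi_0(1-\pi_0^2)^{-2}\\ \pi_0(1-\pi_0^2)^{-2}&(1+\pi_0^2)(1-\pi_0^2)^{-3}\end{pmatrix},\qquad\{J^\circ(u_0)^{-1}\}_{22}=(1-\pi_0^2)^3.$$
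Write $q(z)=\big(a_0+a_1z,\ (c_0+c_1z)/\{b\dot\gamma(u_0)\}\big)$ and $y(z)=(a_0+a_1z,\ c_0z+c_1z^2)^\top$. Then
$$\|q\|^2\to\int K\,y^\top J^\circ(u_0)y,\qquad W[q]\to\int K^2\,y^\top J^\circ(u_0)y.$$
Both limits are positive definite. By symmetry, the odd part $z(a_1,c_0)^\top$ of $y$ is orthogonal to the even part in both forms. So $N$ times the sandwich variance of $(a_1,c_0)$ tends to $J^\circ(u_0)^{-1}\int z^2K^2/(\int z^2K)^2$. The $\pi$ coordinate of $q(0)$ is $c_0/\{b\dot\gamma(u_0)\}$, which gives the stated variance. ∎
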